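# Newton-Type Method for Generalized Equations on Riemannian Manifolds: Optimal Curvature Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Josephy–Newton method for inclusions $0\in f(x)+F(x)$ on a complete Riemannian manifold of finite or infinite dimension, when $f+F$ is metrically regular and $\mathscr Df$ is Lipschitz continuous. For exponential steps we prove local and Kantorovich-type theorems in which the geometry enters through two numbers only: an upper bound on the sectional curvature, and a bound on the curvature tensor composed with $\mathscr Df$. The second number is controlled by the third covariant derivative of $f$. When that derivative is bounded, one criterion therefore serves for all Hadamard manifolds. The criterion contains three thresholds, $1/2$, $6$ and $\pi$, and each is optimal when the other two effects are negligible. In particular, Kantorovich's condition alone does not ensure that a first Newton step exists. Other retractions are covered under explicit estimates on their linearization error.

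*Keywords:* Riemannian manifold, generalized equation, Newton's method, metric regularity, Jacobi field.

## 1. Introduction

Let $\mathcal M$ be a complete Riemannian manifold and $Y$ a Banach space. We are concerned with the inclusion
$$0\in G(x):=f(x)+F(x),\tag{1}$$
where $f:\mathcal M\to Y$ is of class $C^1$ and $F:\mathcal M\rightrightarrows Y$ has closed graph. Given a retraction $R$, the Josephy–Newton scheme reads
$$0\in f(x_k)+\mathscr Df(x_k)v_k+F(R_{x_k}v_k),\qquad x_{k+1}=R_{x_k}v_k.\tag{2}$$

In linear spaces, local and semi-local theorems under metric regularity can be found in [9, 1, 6]. On manifolds, Kantorovich's theorem holds with no reference to curvature for vector fields [12, 3] and for inclusions in a fixed cone [19]. When $F$ depends on $x$, the subproblem in (2) involves the retraction, and the situation changes.

Adly, Ngai and Nguyen [2] proved a local and a Kantorovich-type theorem for (2) in finite dimension. They work in a convex ball on which the maps $R_x$ are injective and uniformly bi-Lipschitz. They also assume that $R_x^{-1}\circ R_y$ is close to parallel transport in the Lipschitz sense, which is their condition (A1). For $R=\exp$ these are restrictions on the curvature and on the injectivity radius, and the modulus in (A1) enters their criterion multiplied by $\|\mathscr Df\|$. They leave the infinite-dimensional case open. Metrically regular vector fields on Hadamard manifolds are studied in [11]. Louzeiro, Silva, Yuan and Zhang [17] treat inexact steps, locally and semi-locally, in finite dimension. Their local analysis has no geometric hypothesis, but it takes place in a sufficiently small totally normal ball. As far as we know, no earlier work identifies the geometric quantities on which the convergence region really depends.

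We do this for $R=\exp$. Suppose that, on a suitable ball around $x_0$,

- $G$ is metrically regular with modulus $\kappa$, and $\mathscr Df$ is $L$-Lipschitz;
- the sectional curvature is at most $K\ge0$;
- the curvature tensor $\mathrm{Rm}$ satisfies $\|\mathscr Df(\mathrm{Rm}(u,w)w)\|\le\Gamma$ for unit vectors $u,w$.

Let $\eta\ge\operatorname{dist}(0,G(x_0))$ be positive, and put
$$\beta=\kappa\eta,\qquad h=\kappa L\beta,\qquad\rho=\tfrac12\beta\big(2+h+\sqrt{h^2+4h}\big).$$
Our main result (Theorem 4.3 and Corollary 4.4) is that (2) has a quadratically convergent sequence starting at $x_0$ as soon as
$$\sqrt K\rho<\pi\qquad\text{and}\qquad\kappa\Big(L\rho+\frac{\Gamma\rho^2}{6}\Big)<\frac{\sin(\sqrt K\rho)}{\sqrt K\rho}.\tag{3}$$
The quotient is read as $1$ when $K=0$. In finite dimension, steps of least norm produce such a sequence. The error bounds do not involve $K$ or $\Gamma$. The same criterion gives a radius of local convergence.

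No lower curvature bound, injectivity radius, convex neighborhood or bound on $\|\mathscr Df\|$ is required. One can always take $\Gamma=2\sup\|\nabla^3f\|$ when this number is finite, and then (3) contains no geometric quantity at all on a Hadamard manifold.

If $\Gamma=K=0$, then (3) means $h<1/2$. As $h\to0$, it becomes $\kappa\Gamma\beta^2<6$ when $K=0$, and $\sqrt K\beta<\pi$ when $\Gamma\to0$ as well. Theorem 5.1 shows that none of these three constants can be increased.

We also treat the hypothesis used in [2], where only the linearization at $x_0$ is assumed regular (Theorem 4.5). Without (A1) we obtain the Kantorovich constant $1/3$, and a Smale-type theorem valid on every analytic Hadamard manifold. Under a condition supplied by the hypotheses of [2], we recover their constant $1/2$, now in any dimension.

Two ideas drive the proofs. We measure steps in the metric pulled back by $R_x$, and we estimate the linearization error by a Jacobi field identity that needs no lower curvature bound. Related estimates for $f\circ\exp_x$, under two-sided bounds on the curvature and a bound on its derivative, are due to Criscitiello and Boumal [7] and Lezcano-Casado [16].

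Section 2 fixes notation. Section 3 contains the stability results, Section 4 the convergence theorems, and Section 5 the examples showing optimality.

## 2. Notation and background

**Manifolds.** Throughout, $\mathcal M$ is a connected smooth Riemannian manifold modelled on a Hilbert space [15], and it is complete for its distance $d$. The exponential map is then defined on all of $T\mathcal M$. We never use the existence of minimizing geodesics. Open balls are denoted by $\mathbb B(x,r)$. A Hadamard manifold is a simply connected such $\mathcal M$ with nonpositive sectional curvature. Our sign convention makes the Jacobi equation read $J''+\mathrm{Rm}(J,\gamma')\gamma'=0$. We put $\sigma(a)=a/\sin a$ for $0<a<\pi$, and $\sigma(0)=1$. This function is increasing.

**Retractions and Newton steps.** A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $dR_x(0)=\mathrm{id}$. For $v\in T_x\mathcal M$, set
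$$e_x(v)=f(R_xv)-f(x)-\mathscr Df(x)v,$$
$$\Phi_x(v)=f(x)+\mathscr Df(x)v+F(R_xv)=G(R_xv)-e_x(v).$$
We call $v$ a *Newton step at $x$* if $0\in\Phi_x(v)$, that is, if
$$e_x(v)\in G(R_xv).\tag{4}$$

**Metric regularity.** Let $\mathcal N$ be a Riemannian manifold, not necessarily complete, and let $\Phi:\mathcal N\rightrightarrows Y$ have closed graph. For $(p,z)\in\operatorname{Gr}\Phi$, the rate $\operatorname{sur}\Phi(p|z)$ is the supremum of the numbers $m>0$ such that
$$m\operatorname{dist}(p',\Phi^{-1}(z'))\le\operatorname{dist}(z',\Phi(p'))$$
for all $(p',z')$ near $(p,z)$. It is $0$ if there is no such $m$. The rate is unchanged by composition with a local isometry. It is at least $1/\kappa$ if $\Phi^{-1}$ has the Aubin property with constant $\kappa$ at $(z,p)$. By Milyutin's perturbation theorem [14, 9], every $C^1$ map $g:\mathcal N\to Y$ satisfies
$$\operatorname{sur}(\Phi+g)(p|z+g(p))\ge\operatorname{sur}\Phi(p|z)-\|\mathscr Dg(p)\|.\tag{5}$$

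**Geometric hypotheses.** Given an open set $\Omega\subset\mathcal M$ and constants $L>0$ and $K,\Gamma\ge0$, we consider the following conditions.

- **(H1)** For every geodesic $\chi:[0,1]\to\Omega$, with parallel transport $P_\chi$, one has $\|\mathscr Df(\chi(1))P_\chi-\mathscr Df(\chi(0))\|\le L\|\chi'(0)\|$.
- **(H2)** The sectional curvature is at most $K$ on $\Omega$.
- **(H3)** $\|\mathscr Df(y)(\mathrm{Rm}(u,w)w)\|\le\Gamma\|u\|\|w\|^2$ for $y\in\Omega$ and $u,w\in T_y\mathcal M$.

Condition (H1) is condition (A2) of [2] with a linear modulus. Condition (H3) holds with either of the choices
$$\Gamma=\sup_\Omega\|\mathscr Df\|\cdot\sup_\Omega|\sec|,\qquad\Gamma=2\sup_\Omega\|\nabla^3f\|\quad(f\in C^3),\tag{6}$$
whenever it is finite. The first follows from the symmetry of $u\mapsto\mathrm{Rm}(u,w)w$. The second follows from the Ricci identity
$$\nabla^3f(u,w,w)-\nabla^3f(w,u,w)=-\mathscr Df(\mathrm{Rm}(u,w)w).$$

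## 3. Stability of metric regularity along a retraction

We begin with a weighted form of the standard passage from local regularity to solvability, compare [14].

**Proposition 3.1.** *Let $\Phi:\mathcal N\rightrightarrows Y$ have closed graph, let $(p_0,z_0)\in\operatorname{Gr}\Phi$, and suppose that the closed ball of center $p_0$ and radius $s$ is complete. Let $m:[0,s]\to(0,\infty)$ be continuous and nonincreasing. Assume that $\operatorname{sur}\Phi(p|z)\ge m(d(p_0,p))$ at all points of the graph with $d(p_0,p)<s$ and $\|z\|\le\|z_0\|$. If $\|z_0\|<\int_0^sm$, then $0\in\Phi(p)$ for some $p$ with $d(p_0,p)<s$.*

**Proof.** The function $I(t)=\int_0^tm$ is increasing and concave. Choose $c\in(0,1)$ with $\|z_0\|<cI(s)$, and let
$$E=\{(p,z)\in\operatorname{Gr}\Phi:\ d(p_0,p)\le s,\ \ \|z\|+cI(d(p_0,p))\le\|z_0\|\}.$$
This set is nonempty and complete, and $d(p_0,p)<s$ on it. Fix $\varepsilon>0$ with $\varepsilon\big(1+1/(c\,m(s))\big)<1$. Ekeland's principle [10] gives $(p,z)\in E$ such that
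$$\|z\|-\|z'\|\le\varepsilon\big(d(p,p')+\|z-z'\|\big)\quad\text{for all }(p',z')\in E.$$

Suppose that $z\neq0$, and put $t=d(p_0,p)$. For small $\tau>0$, let $z'=(1-\tau/\|z\|)z$. By regularity there is $p'\in\Phi^{-1}(z')$ with $d(p,p')\le\tau/(c\,m(t))$. Then $d(p_0,p')<s$, and concavity gives $cI(d(p_0,p'))\le cI(t)+\tau$. Hence $(p',z')\in E$, and
$$\tau\le\varepsilon\tau\big(1+1/(c\,m(s))\big)<\tau.$$
This contradiction shows that $z=0$. □

The next definition lists all that we shall use about the retraction.

**Definition 3.2.** Fix constants $0<L\le\Lambda$. Condition $\mathbf E(x,s)$ holds if there is a connected open neighborhood $U_x$ of $0$ in $T_x\mathcal M$ with the following properties.

- **(E0)** $dR_x(v)$ is invertible for all $v\in U_x$. For the distance $d_x$ of the metric pulled back to $U_x$ by $R_x$, the closed balls of center $0$ and radius less than $s$ are complete.

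Writing $\delta_x(v)=d_x(0,v)$, we require for $\delta_x(v)<s$ that

- **(E1)** $\|e_x(v)\|\le\frac12L\,\delta_x(v)^2$;
- **(E2)** $\|\mathscr Df(R_xv)-\mathscr Df(x)\,dR_x(v)^{-1}\|\le\Lambda\,\delta_x(v)$.

From now on $U_x$ carries the pulled-back metric. The left side of (E2) is the norm of the differential of $e_x$ in this metric. In particular, (E2) implies (E1) with $L=\Lambda$.

The map $R_x:U_x\to\mathcal M$ need not be injective. It is a local isometry, so it is $1$-Lipschitz. By (E0), every path from $x$ of length less than $s$ lifts to a path of the same length from $0$. Therefore
$$d(x,y)<s'\le s\ \Longrightarrow\ y=R_xv\ \text{ for some }v\in U_x\text{ with }\delta_x(v)<s'.\tag{7}$$

**Proposition 3.3.** *Let $\sqrt Ks<\pi$, and let (H1)–(H3) hold on $\mathbb B(x,s)$. Then $R=\exp$ satisfies $\mathbf E(x,s)$ with $U_x=\{\|v\|<s\}$, $\delta_x(v)=\|v\|$, the constant $L$ of (H1), and*
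$$\Lambda=\sigma(\sqrt Ks)\Big(L+\frac{\Gamma s}6\Big).$$

**Proof.** Fix $v$ with $\|v\|<s$, and fix $u\ne0$. Let $\gamma(t)=\exp_x(tv)$ for $t\in[0,1]$. Let $J$ be the Jacobi field along $\gamma$ with $J(0)=0$ and $J'(0)=u$, so that $J(1)=d\exp_x(v)u$. Put
$$j=\|J\|,\qquad a=\sqrt K\|v\|,\qquad\sigma=\sigma(a),\qquad p(t)=\frac{\sin at}{\sin a},$$
with $p(t)=t$ if $a=0$. Note that $|p'|\le\sigma$.

*Step 1: comparison.* By (H2), $\langle J'',J\rangle\ge-a^2j^2$. Hence $j''+a^2j\ge0$ as long as $j>0$. The function $j'p-jp'$ is then nondecreasing and starts from $0$, so $j/p$ is nondecreasing. It follows that $j>0$ on $(0,1]$ and
$$\|u\|\le\sigma j(1),\qquad j(t)\le p(t)j(1)\le\sigma t\,j(1).\tag{8}$$

After parallel transport to $x$, the operators $d\exp_x(tv)$, $0\le t\le1$, form a norm-continuous family. This family is uniformly bounded below and starts at the identity, so all its members are invertible. By the Gauss lemma, $\delta_x(v)=\|v\|$. By (8), $d_x(v,v')\ge\|v-v'\|/\sigma(\sqrt Ks)$. As $d_x$ induces the norm topology, (E0) follows. Integrating (H1) along $\gamma$ gives (E1).

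*Step 2: an integral bound for $J'$.* Normalize $j(1)=1$. We have
$$(j^2/2)''\ge\|J'\|^2-a^2j^2,\qquad(p^2/2)''=p'^2-a^2p^2.$$
Multiply both relations by $1-t$ and integrate over $[0,1]$. Each left side gives $1/2$. Since $j\le p$, we obtain
$$\int_0^1(1-t)\|J'\|^2\,dt\le\frac12+a^2\int_0^1(1-t)p^2\,dt=\int_0^1(1-t)p'^2\,dt\le\frac{\sigma^2}2.$$
The Cauchy–Schwarz inequality and (8) now yield
$$\int_0^1(1-t)\|J'\|\,dt\le\frac\sigma2,\qquad\int_0^1j\,dt\le\frac\sigma2,\qquad\int_0^1(1-t)j\,dt\le\frac\sigma6.\tag{9}$$

*Step 3: the linearization error.* The field $W=J+(1-t)J'$ satisfies
$$W(0)=u,\qquad W(1)=J(1),\qquad W'=-(1-t)\,\mathrm{Rm}(J,\gamma')\gamma'.$$
Let $\lambda\in Y^*$ with $\|\lambda\|\le1$. By (H1), the real function $t\mapsto\lambda\,\mathscr Df(\gamma(t))W(t)$ is Lipschitz. Almost everywhere, its derivative differs from $\lambda\,\mathscr Df(\gamma)W'$ by at most $L\|v\|\|W\|$. We integrate, take the supremum over $\lambda$, and use (H3) and (9):
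$$\begin{aligned}\|\mathscr Df(\gamma(1))J(1)-\mathscr Df(x)u\|&\le L\|v\|\int_0^1\big(j+(1-t)\|J'\|\big)dt+\Gamma\|v\|^2\int_0^1(1-t)j\,dt\\&\le\sigma\Big(L\|v\|+\frac{\Gamma\|v\|^2}6\Big).\end{aligned}$$
Since $\|J(1)\|=1$, this proves (E2). □

**Remark 3.4 (other retractions).** Keep the hypotheses of Proposition 3.3. Suppose that $R_x\circ\varphi=\exp_x$ on $\{\|w\|<s\}$, where $\varphi$ is a diffeomorphism onto an open set $U_x$ with $\varphi(0)=0$. Suppose also that
$$\|\mathscr Df(x)(\mathrm{id}-d\varphi(w))\|\le A\|w\|.$$
The error $e_x(\varphi(w))$ equals the error for $\exp$ plus $\mathscr Df(x)(w-\varphi(w))$. By the first inequality in (8), the proposition holds for $R$ with $\delta_x(\varphi(w))=\|w\|$ and with $L+A$ in place of $L$.

## 4. Convergence of the Newton-type method

**Standing notation.** Fix $\kappa>0$ and $0<L\le\Lambda$. Condition $\mathbf{MR}(\Omega,\eta)$ means that
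$$\operatorname{sur}G(y|z)\ge1/\kappa\quad\text{for all }(y,z)\in\operatorname{Gr}G\text{ with }y\in\Omega,\ \|z\|<2\eta.$$
For $b>0$, let $\rho(b)$ be the positive root of
$$\rho=b\big(1+\sqrt{\kappa L\rho}\big),$$
and put $\rho(0)=0$. The function $\rho(\cdot)$ is increasing, and $\rho(\beta)$ is the number $\rho$ of the introduction. For $b>0$,
$$\rho(b)<2b\iff\kappa L\rho(b)<1\iff\kappa Lb<\tfrac12.\tag{10}$$

The next lemma finds a Newton step by correcting a vector that points at a solution.

**Lemma 4.1.** *Let $b>0$, $\rho=\rho(b)$ and $\kappa\Lambda\rho<1$. Assume $\mathbf E(x,\rho)$ and $\mathbf{MR}(\mathbb B(x,\rho),b/\kappa)$, and put*
$$s=\min\Big\{b\sqrt{\kappa L\rho},\ \frac{\kappa Lb^2}{2(1-\kappa\Lambda\rho)}\Big\}.$$
*Then there is $b'\in(b,\rho)$ with the following property. For each solution $x^*$ of (1) with $d(x,x^*)<b'$, there is a Newton step $v\in U_x$ with $\delta_x(v)<\rho$ and $d(R_xv,x^*)<s$.*

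**Proof.** Note that $b\sqrt{\kappa L\rho}=\rho-b$. Define
$$I(b,s)=\int_0^s\Big(\frac1\kappa-\Lambda(b+t)\Big)dt=\frac s\kappa\Big(1-\kappa\Lambda\Big(b+\frac s2\Big)\Big).$$
If $s=\rho-b$, then $\kappa\Lambda<1/\rho$ gives $I(b,s)>(\rho-b)^2/(2\kappa\rho)=Lb^2/2$. Otherwise $I(b,s)>s(1-\kappa\Lambda\rho)/\kappa=Lb^2/2$. By continuity we can choose $s'\in(0,s)$ and $b'>b$ such that
$$b'+s'<\rho,\qquad I(b',s')>Lb'^2/2.$$

Let $x^*$ be as stated. By (7), $x^*=R_xv^*$ with $\delta_x(v^*)<b'$. The vector $z_0=-e_x(v^*)$ belongs to $\Phi_x(v^*)$, and $\|z_0\|\le Lb'^2/2$. The closed $d_x$-ball of center $v^*$ and radius $s'$ is complete by (E0).

Let $z\in\Phi_x(v)$, with $t=d_x(v^*,v)<s'$ and $\|z\|\le\|z_0\|$. Then $\delta_x(v)<b'+t<\rho$. Moreover $z+e_x(v)\in G(R_xv)$, and by (E1) and (10),
$$\|z+e_x(v)\|\le L\rho^2<\rho/\kappa<2b/\kappa.$$
So $\mathbf{MR}$, (E2) and (5) give
$$\operatorname{sur}\Phi_x(v|z)\ge\frac1\kappa-\Lambda(b'+t).$$
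The right side is positive for $t\in[0,s']$. Proposition 3.1 provides a zero $v$ of $\Phi_x$ with $d_x(v^*,v)<s'$, and this $v$ has the required properties. □

**Theorem 4.2 (local convergence).** *Let $x^*$ solve (1). Let $\beta>0$, $\rho=\rho(\beta)$ and $\kappa\Lambda\rho<1$. Assume $\mathbf{MR}(\mathbb B(x^*,\beta+\rho),\beta/\kappa)$, and assume $\mathbf E(x,\rho)$ whenever $d(x,x^*)\le\beta$. Then every $x_0$ with $d(x_0,x^*)\le\beta$ starts a sequence (2) such that*
$$d(x_{k+1},x^*)\le\min\Big\{\sqrt{\kappa L\rho}\;d(x_k,x^*),\ \frac{\kappa L}{2(1-\kappa\Lambda\rho)}\,d(x_k,x^*)^2\Big\}.$$
*In particular, $x_k\to x^*$ quadratically.*

**Proof.** If $x_k=x^*$, take $v_k=0$. Otherwise apply Lemma 4.1 at $x_k$ with $b=d(x_k,x^*)\le\beta$, using $\rho(b)\le\rho$. Since $\kappa L\rho<1$, the new point is closer to $x^*$, and the construction continues. □

The semi-local theorem uses a selection rule that makes no reference to a solution. A Newton step $v\in U_x$ is called *short* if
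$$\delta_x(v)<\rho\big(\kappa\operatorname{dist}(0,G(x))\big),$$
or if $x$ solves (1) and $v=0$.

**Theorem 4.3 (semi-local convergence).** *Let $\eta\ge\operatorname{dist}(0,G(x_0))$ be positive. Put $\beta=\kappa\eta$ and $\rho=\rho(\beta)$, and suppose that $\kappa\Lambda\rho<1$. Put $\theta=\kappa L\rho$ and $r=\rho/(1-\theta)$. Assume*

*(i) $\mathbf{MR}(\mathbb B(x_0,r),\eta)$;*

*(ii) $\mathbf E\big(x,\min\{\rho,\,r-d(x_0,x)\}\big)$ for every $x\in\mathbb B(x_0,r)$.*

*Then a short step exists at $x_0$ and at every point reached from $x_0$ by short steps. Every sequence (2) of short steps from $x_0$ converges to a solution $x^*$ of (1), and*
$$\delta_{x_{k+1}}(v_{k+1})\le\kappa L\,\delta_{x_k}(v_k)^2,\qquad d(x_k,x^*)\le\frac{\rho\,\theta^{2^k-1}}{1-\theta^{2^k}}.\tag{11}$$

**Proof.** Put $\rho_k=\rho\,\theta^{2^k-1}$. Then $\rho_{k+1}=\kappa L\rho_k^2$ and $\sum_k\rho_k<r$. Write $b_k=\kappa\operatorname{dist}(0,G(x_k))$ and $\delta_k=\delta_{x_k}(v_k)$. We prove by induction that
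$$\rho(b_k)\le\rho_k,\qquad d(x_0,x_k)\le\sum_{j<k}\rho_j.\tag{12}$$
This is clear for $k=0$. Assume it for some $k$. Then $b_k\le\beta$, the condition $\mathbf E(x_k,\rho_k)$ holds, and $\mathbb B(x_k,\rho_k)\subset\mathbb B(x_0,r)$.

*A short step exists at $x_k$.* If $b_k=0$, then $x_k$ is a solution, because $G(x_k)$ is closed. If $b_k>0$, Lemma 4.1 applies with $b=b_k$ and gives $b'\in(b_k,\rho(b_k))$. Choose $z_0\in G(x_k)$ with $\|z_0\|<b'/\kappa$. By (10), $\|z_0\|<2\eta$. Proposition 3.1, applied to $G$ with $m\equiv1/\kappa$ and radius $b'$, gives a solution at distance less than $b'$ from $x_k$. The lemma then gives a short step.

*Every short step preserves (12).* We have $d(x_k,x_{k+1})\le\delta_k\le\rho_k$. By (4) and (E1), $b_{k+1}\le\kappa L\delta_k^2/2$. Hence $\kappa Lb_{k+1}\le\theta^2/2<1/2$, and (10) yields
$$\rho(b_{k+1})\le2b_{k+1}\le\kappa L\delta_k^2\le\rho_{k+1}.$$
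This proves (12) for $k+1$, together with the first inequality in (11).

The sequence is Cauchy, so it has a limit $x^*$, and $d(x_k,x^*)\le\sum_{j\ge k}\rho_j$. Since $2^{k+i}-2^k\ge i\,2^k$, the second inequality in (11) follows. Finally, $e_{x_k}(v_k)\in G(x_{k+1})$ tends to $0$, and the graph of $G$ is closed. Thus $0\in G(x^*)$. □

**Corollary 4.4 (exponential steps).** *Let $R=\exp$, and suppose that $\rho=\rho(\beta)$ satisfies (3). Put $\Lambda=\sigma(\sqrt K\rho)(L+\Gamma\rho/6)$.*

*(a) If $x^*$ solves (1), and (H1)–(H3) and $\mathbf{MR}(\Omega,\beta/\kappa)$ hold on $\Omega=\mathbb B(x^*,\beta+\rho)$, then the conclusion of Theorem 4.2 holds.*

*(b) If $\kappa\operatorname{dist}(0,G(x_0))\le\beta$, and (H1)–(H3) and $\mathbf{MR}(\Omega,\beta/\kappa)$ hold on $\Omega=\mathbb B(x_0,\rho/(1-\kappa L\rho))$, then the conclusions of Theorem 4.3 hold with $\delta_x(v)=\|v\|$. In finite dimension, Newton steps of least norm exist at every iterate and are short.*

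**Proof.** Proposition 3.3 gives the conditions $\mathbf E$, and the second inequality in (3) is $\kappa\Lambda\rho<1$. For the last assertion, the set of Newton steps is closed and contains a short one. □

We now assume regularity only for the linearization at $x_0$, as in [2, Theorem 4.3]. Condition (13) below is a differential form of Robinson's point-based approximation [18], and part (b) uses the classical Kantorovich majorant.

**Theorem 4.5 (regularity at the starting point).** *Let $\eta>\operatorname{dist}(0,G(x_0))$, $\beta=\kappa\eta$ and $\bar h=\kappa\Lambda\beta$. Assume $\mathbf E(x,r-d(x_0,x))$ for every $x\in\mathbb B(x_0,r)$. Assume that $\operatorname{sur}\Phi_{x_0}(v|z)\ge1/\kappa$ at all points of the graph with $\delta_{x_0}(v)<r$. Consider two cases.*

*(a) $\bar h\le1/3$ and $r\ge3\beta/2$. In this case put $t_k=\beta\sum_{j<k}\bar h^{\,2^j-1}$.*

*(b) $\bar h\le1/2$, $r\ge2\beta/(1+\sqrt{1-2\bar h})$, and*
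$$\|\mathscr Df(x)\,dR_x(v)^{-1}-\mathscr Df(x_0)\,dR_{x_0}(v')^{-1}\|\le\Lambda\,d(x_0,x)\tag{13}$$
*whenever $R_xv=R_{x_0}v'$, $\delta_x(v)<r-d(x_0,x)$ and $\delta_{x_0}(v')<r$. In this case let $t_k$ be the Newton iterates for $\frac12\kappa\Lambda t^2-t+\beta$, with $t_0=0$.*

*In either case, some sequence (2) starting at $x_0$ converges to a solution $x^*$, and $d(x_k,x^*)\le t^*-t_k$, where $t^*=\lim t_k$. The convergence is R-quadratic if $\bar h<1/2$.*

**Proof.** Let $d(x_0,x)\le t$, $s=\delta_x(v)$ and $t+s<r$, and put $y=R_xv$. By (7), for every small $\varepsilon>0$ we can write $y=R_{x_0}v'$ with $\delta_{x_0}(v')<t+s+\varepsilon<r$. Transfer $\Phi_x$ and $\Phi_{x_0}$ to a neighborhood of $y$ by the local inverses of $R_x$ and $R_{x_0}$. They then differ by a $C^1$ map whose differential at $y$ is the operator in (13). By (E2), its norm is at most $\Lambda s+\Lambda(t+s+\varepsilon)$. Hence (5) gives, for all $z\in\Phi_x(v)$,
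$$\operatorname{sur}\Phi_x(v|z)\ge\begin{cases}1/\kappa-\Lambda(t+2s)&\text{in case (a)},\\1/\kappa-\Lambda t&\text{in case (b)}.\end{cases}\tag{14}$$

In both cases $t_k$ increases strictly to $t^*\le r$. Put $\Delta_k=t_{k+1}-t_k$. We construct Newton steps with $\delta_{x_k}(v_k)<\Delta_k$, which implies $d(x_0,x_k)\le t_k$.

For $k=0$, the set $\Phi_{x_0}(0)=G(x_0)$ contains a vector of norm less than $\beta/\kappa$. Apply Proposition 3.1 with $m\equiv1/\kappa$ and radius $\Delta_0=\beta$.

For $k\ge1$, (4) and (E1) show that $\Phi_{x_k}(0)=G(x_k)$ contains a vector of norm less than $\Lambda\Delta_{k-1}^2/2$. Let $m(s)$ be the right side of (14) with $t=t_k$. By Proposition 3.1, it suffices to check that $m>0$ on $[0,\Delta_k]$ and $\int_0^{\Delta_k}m\ge\Lambda\Delta_{k-1}^2/2$.

In case (a) we have
$$\kappa\Lambda t_{k+1}<\frac{\bar h}{1-\bar h}\le\frac12,\qquad\kappa\Lambda\Delta_k\le\frac19,\qquad\Delta_k=\kappa\Lambda\Delta_{k-1}^2.$$
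So $m>0$, and
$$\int_0^{\Delta_k}m=\Delta_k\Big(\frac1\kappa-\Lambda t_{k+1}\Big)\ge\frac{\Delta_k}{2\kappa}=\frac{\Lambda\Delta_{k-1}^2}2.$$
In case (b) we have $\kappa\Lambda t_k<1$, and the Newton iterates satisfy $(1-\kappa\Lambda t_k)\Delta_k=\kappa\Lambda\Delta_{k-1}^2/2$, as required.

The passage to the limit is the same as in Theorem 4.3. □

**Remark 4.6 (comparison with [2]).** In the setting of [2, Theorem 4.3], let $W$ be the convex ball used there and take for $U_x$ its image under $R_x^{-1}$. Then $\delta_x(v)=d(x,R_xv)$. Suppose that the moduli in their (A1) and (A2) are at most $K_1t$ and $K_2t$, and let $\mu=\sup_W\|\mathscr Df\|$.

The differential of the map in (A1) at the zero vector, together with (A2), already gives (E2) with $\Lambda=K_2+\mu K_1$. The whole of (A1), with their bi-Lipschitz constants $\rho_1\le1\le\rho_2$, gives (13) with $\Lambda=(K_2+\mu K_1)/\rho_1$. Their regularity modulus $\tau$ gives $\kappa=\rho_2\tau$. Then
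$$\bar h=\rho_2^2\rho_1^{-1}\tau^2(K_2+\mu K_1)\,\eta,$$
which is their $\alpha/2$, except for the way $\|\mathscr Df\|$ is bounded on $W$. So part (b) carries their criterion to infinite dimension. Part (a) dispenses with (13), at the price of the constant $1/3$.

**Corollary 4.7.** *Let $\mathcal M$ be a Hadamard manifold and $R=\exp$. Let $\eta>\operatorname{dist}(0,G(x_0))$, $\beta=\kappa\eta$ and $\Omega=\mathbb B(x_0,3\beta/2)$. Suppose that*
$$y\mapsto f(x_0)+\mathscr Df(x_0)\exp_{x_0}^{-1}y+F(y)$$
*has rate at least $1/\kappa$ at all points of its graph over $\Omega$. Then some sequence (2) starting at $x_0$ converges R-quadratically to a solution, under either of the following conditions.*

*(a) (H1) and (H3) hold on $\Omega$, and $\kappa L\beta+\frac14\kappa\Gamma\beta^2\le\frac13$.*

*(b) $\mathcal M$ and $Y$ are finite-dimensional, the manifold, its metric and $f$ are real analytic, and for some $\gamma>0$,*
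$$\kappa\|\nabla^kf(x_0)\|\le k!\,\gamma^{k-1}\quad(k\ge2),\qquad\beta\gamma\le\tfrac1{11}.$$

**Proof.** Part (a) is Theorem 4.5(a), combined with Proposition 3.3 for $K=0$. For (b), Taylor expansion along geodesics from $x_0$, as in [8], gives
$$\kappa\|\nabla^jf(y)\|\le\frac{j!\,\gamma^{j-1}}{(1-\gamma\,d(x_0,y))^{j+1}}\qquad(j=2,3).$$
On $\Omega$ we have $\gamma\,d(x_0,y)\le3/22$. By (6), we can choose $L$ and $\Gamma$ so that
$$\kappa L\beta+\tfrac14\kappa\Gamma\beta^2\le\tfrac2{11}\big(\tfrac{22}{19}\big)^3+\tfrac3{121}\big(\tfrac{22}{19}\big)^4<\tfrac13.\qquad\square$$

## 5. Optimality of the constants

**Theorem 5.1.** *Let $R=\exp$, $\beta=\kappa\eta$ and $h=\kappa L\beta$. In each case below there is a family of problems (1), indexed by small $\varepsilon>0$, with these properties:*

- *$f$ is smooth, $F$ has closed graph, and $\operatorname{dist}(0,G(x_0))\le\eta$;*
- *(H1)–(H3) and $\mathbf{MR}(\Omega,\eta)$ hold on $\Omega=\mathbb B(x_0,1/\varepsilon)$;*
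- *there is a solution within distance $\beta$ of $x_0$;*
- *there is no Newton step at $x_0$.*

*The limits below are taken as $\varepsilon\to0$.*

*(a) $\mathcal M=\mathbb R$, $K=\Gamma=0$, $\beta=1$ and $h\to1/2$.*

*(b) $\mathcal M$ is a three-dimensional Hadamard manifold, $K=0$, $\beta\to1$, $h\to0$ and $\kappa\Gamma\beta^2\to6$.*

*(c) $\mathcal M$ is the unit sphere $\mathbb S^2$, $K=1$, $\beta=\pi$, $h\to0$ and $\kappa\Gamma\beta^2\to0$.*

**Proof.** In each case we define $f$ and $G$, and we put $F=G-f$.

**(a)** Take $x_0=0$, $G(x)=x-1$, $\kappa=\eta=1$, and $f(x)=Lx^2/2$ with $L=\frac12+\varepsilon$. Condition (4) reads $Lv^2/2=v-1$, which has no real root.

**(b)** We concentrate negative curvature in a thin tube around a geodesic, in the spirit of the branching geodesics of Hartman and Wintner [13]. The set-valued map is a Lipschitz variant of the classical circle with a moving gap [4]. Let $0<\varepsilon<1$.

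*The manifold and the map $f$.* For $a>0$ put $\mu=(1-a/\sinh a)^{-1}>1$. Since $\mu a^2\to6$ as $a\to0$, we can fix $a$ with $\mu a^2\le6+\varepsilon$. Then fix $w>0$ with $\mu a^2w\le\varepsilon^2$. On $\mathcal M=\mathbb R\times\mathbb R^2$, consider the metric
$$\phi(y)^2dt^2+|dy|^2,\qquad\phi(y)=1+a^2w\big(\sqrt{w^2+|y|^2}-w\big).$$
We have $\phi\ge1$, $|\nabla\phi|\le a^2w$ and $0\le\nabla^2\phi\le a^2\,\mathrm{id}$. The metric is complete. By the curvature formulas for warped products [5], its sectional curvature lies in $[-a^2,0]$. So $\mathcal M$ is a Hadamard manifold.

Let $x_0=(0,0)$, $Y=\mathbb R\times\mathbb R^2$ and $f(t,y)=(0,\mu y)$. The geodesic equations are $(\phi^2t')'=0$ and $y''=\phi\nabla\phi\;t'^2$. Hence $\nabla^2f=(0,\mu\phi\nabla\phi\,dt^2)$, which has norm at most $\mu a^2w$. By (6), we may take $L=\varepsilon^2$ and $\Gamma=6+\varepsilon$.

*The linearization error.* The geodesic from $x_0$ with velocity $v=(v_0,u)$ satisfies $y''=v_0^2q(y)y$, where
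$$q(y)=a^2w\,\phi(y)^{-3}(w^2+|y|^2)^{-1/2}>0.$$
Thus $y(s)=\xi(s)u$, where $\xi''=v_0^2q(y(s))\xi$, $\xi(0)=0$ and $\xi'(0)=1$. In particular $\xi(1)\ge1$. If $\exp_{x_0}v=(1,y)$, it follows that
$$e_{x_0}(v)=(0,\mu(y-u))=(0,c(y)\,y),\qquad c(y)=\mu\Big(1-\frac1{\xi(1)}\Big).\tag{15}$$
The function $c$ is continuous, because $\exp_{x_0}^{-1}$ is. For $y=0$ we have $v=(1,0)$ and $\xi(1)=\sinh a/a$, so $c(0)=1$. Choose $\omega\in(0,1]$ such that
$$|1-c(y)|<\varepsilon/2\quad\text{for }|y|\le2\omega.\tag{16}$$

*The map $G$.* Identify $\mathbb R^2$ with $\mathbb C$. For $|z|\le\omega$, let $C(z)$ be the unit circle. For $|z|\ge\omega$, put $\psi=\min\{|z|/\omega-1,\,1\}$ and
$$C(z)=\Big\{\frac z{|z|}\,e^{\pm i(\psi+\lambda(\pi-2\psi))}:\ \lambda\in[0,1]\Big\}.$$
The two definitions agree when $|z|=\omega$. For $|z|>\omega$, the set $C(z)$ contains no real multiple of $z$.

For fixed $\lambda$ and a fixed sign, the displayed expression is locally $(2/\omega)$-Lipschitz on $\{|z|\ge\omega\}$. Splitting segments at the circle $|z|=\omega$, we see that $C$ is $(2/\omega)$-Lipschitz for the Hausdorff distance. Hence the compact-valued map $S(z)=z+\varepsilon\omega\,C(z)$ is $(1+2\varepsilon)$-Lipschitz. Define $G$ by
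$$G^{-1}(z_0,z)=\{1+z_0\}\times S(z).$$
Its graph is closed.

On $\Omega$ we have $|y|<1/\varepsilon$, and $\phi\le1+\varepsilon$ for such $y$. So $G^{-1}$ has the Aubin property at all points of the graph over $\Omega$, with constant $\kappa=(1+\varepsilon)(1+2\varepsilon)$. If $|z|=\varepsilon\omega$, then $0\in S(z)$, so $(-1,z)\in G(x_0)$. We may therefore take $\eta=1+\varepsilon$. The points $(1,y)$ with $|y|=\varepsilon\omega$ are solutions within distance $\beta$ of $x_0$. The stated limits follow.

*There is no Newton step.* Suppose that (4) holds at $x_0$, and let $\exp_{x_0}v=(t,y)$. The first component of $e_{x_0}(v)$ is zero, so $t=1$. By (15), $y\in S(z)$ with $z=c(y)y$.

If $|z|>\omega$, then $y-z$ is a real multiple of $z$ lying in $\varepsilon\omega\,C(z)$, which is impossible. If $|z|\le\omega$, then $|y|\le2\omega$, and (16) gives
$$\varepsilon\omega=|y-z|=|1-c(y)|\,|y|<\varepsilon\omega.$$
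This is again a contradiction.

**(c)** Let $x_0=(0,0,1)$ and $x^*=-x_0$, and identify both tangent planes with $\mathbb R^2$. Take an irrational $\nu\in(0,\varepsilon)$ and put $f(y)=\nu(y_1,y_2)$. We may take $L=\Gamma=\nu$. Let $Q$ be the rotation by $\pi/2$, and define
$$G^{-1}(z)=\{\exp_{x^*}(Qz)\}.$$
The map $\exp_{x^*}$ is $1$-Lipschitz, so we may take $\kappa=1$ and $\eta=\pi$.

The vector $v=0$ is not a Newton step, since $x_0\neq x^*$. For $v\ne0$,
$$e:=e_{x_0}(v)=\nu\Big(\frac{\sin|v|}{|v|}-1\Big)v\ne0.$$
Condition (4) says that $\exp_{x_0}v=\exp_{x^*}(Qe)$. The first two coordinates of this equation give
$$\sin|v|\,\frac v{|v|}=\sin|e|\,\frac{Qe}{|e|}.$$
The two sides are orthogonal, so both vanish. Hence $|v|=k\pi$ for an integer $k\ge1$, and $|e|=\nu k\pi$ is a multiple of $\pi$. This contradicts the irrationality of $\nu$. □

**Remark 5.2.** By (6), a bound on $\nabla^3f$ can replace (H3). A Hölder bound on $\nabla^2f$ cannot. In example (b), direct differentiation gives $\|\nabla^3f\|\le\mu(a^2+3a^4w^2)$, which stays bounded, while $\sup\|\nabla^2f\|\to0$. So every Hölder seminorm of $\nabla^2f$ along geodesics, of order less than one, tends to zero.

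**Remark 5.3.** Example (b) depends on $G^{-1}$ being set-valued. Let $\mathcal M$ be a finite-dimensional Hadamard manifold on which (H1) holds, and suppose that $G^{-1}$ has a $\kappa$-Lipschitz selection $S:Y\to\mathcal M$. Let $b=d(x,S(0))$ satisfy $\kappa Lb\le1/2$. Then $v\mapsto\exp_x^{-1}S(e_x(v))$ maps the closed ball of radius $2b$ into itself. Brouwer's theorem gives a Newton step with $d(\exp_xv,S(0))\le2\kappa Lb^2$. No bound $\Gamma$ is needed in this case.

## 6. Concluding remarks

For exponential steps and metrically regular inclusions, the geometry of the manifold affects the convergence criterion only through $K$ and $\Gamma$, and neither can be omitted. Once the criterion holds, the semi-local error bounds depend on $\kappa$, $L$ and $\eta$ alone.

Two questions remain open here. We have shown that (3) is optimal in three limiting regimes, but not that it describes the exact region when all three effects are present. We also do not know the best constant in Theorem 4.5(a), which lies between $1/3$ and the classical value $1/2$.
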